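# Sharp SINR Thresholds for Autonomous Spectrum Balancing in Vectoring Networks with Arbitrary Crosstalk

Claude

*Autonomous unpublished manuscript*

***Abstract*—Autonomous spectrum balancing is intended for digital subscriber line (DSL) networks with unknown crosstalk coefficients, yet its convergence is usually guaranteed by conditions on those coefficients. We replace these by a floor on the measured signal-to-interference-plus-noise ratio (SINR) and determine how high the floor must be. The setting is the variational inequality model of Wolkerstorfer and Mecklenbräuker. Precoded power constraints couple blocks of at most $n$ power variables, and we assume equal rate weights within a block.**

**The threshold is an explicit number $\gamma_n\le(1+\sqrt n)/2$, with equality when $n$ is a square. For $\gamma\ge\gamma_n$, an autonomous and always feasible "clipped waterfilling" algorithm converges for every precoder and every crosstalk matrix. If some equilibrium has SINR at least $\gamma$ on all variables, it is the only such equilibrium and it is the algorithm's limit. For every $\gamma<\gamma_n$, suitable precoders and crosstalk give exponentially many such equilibria, and approximating one is PPAD-hard. The floor needed to exclude all other equilibria is much higher, asymptotically $(5\sqrt5-11)n/2$. We also show that the published uniqueness condition on sums of crosstalk coefficients is not sufficient.**

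## I. Introduction

Vectoring removes most of the crosstalk inside a group of DSL lines. What remains comes from other groups, imperfect precoding and inter-carrier interference (ICI), and its coefficients are typically unknown. Downstream precoding also ties the users' transmit powers together. Wolkerstorfer and Mecklenbräuker [1] asked for an algorithm that reaches a rate equilibrium in this situation. It should use only noise measurements, exchange no information among groups, and respect the power limits at all times. They modeled the equilibrium by a variational inequality (VI). They also stated that it is unique, and is found by projected gradient steps, if the crosstalk coefficients into each user and carrier sum to less than one.

For decoupled power constraints, iterative waterfilling [2] has been analyzed in [3]–[5]. These works require small crosstalk coefficients or a special structure such as symmetry. Coupling constraints are treated in [6], under conditions involving the coefficients, the noise and the masks. The conditions for general network games in [7] likewise restrict the interaction matrix. For precoded DSL, waterfilling heuristics are given in [8]. A transceiver that does not know the coefficients cannot evaluate such conditions directly, but it does measure its SINR. We therefore ask which SINR guarantees that the equilibrium can be found, whatever the crosstalk and the precoder may be.

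Guarantees that hold for arbitrary gains are familiar from standard and two-sided scalable interference functions [9], [10], and from their interpretation in a logarithmic metric [11]. We use the same metric. The new ingredient is the exact worst-case sensitivity of a precoded group's response in that metric. Our objective borrows the logarithmic lower bound of SCALE [12], and our hardness proof starts from threshold games [13], [14].

Section II gives the model and Section III the algorithm. Section IV proves convergence for arbitrary crosstalk. It also proves that the limit is an exact equilibrium whenever one exists that meets the floor $\gamma\ge\gamma_n$ on all variables (Theorem 1). Section V shows that $\gamma_n$ cannot be lowered for any $n\ge2$: below it, the problem is PPAD-hard even with full channel knowledge (Theorem 2). That section also locates the asymptotic threshold for uniqueness among all equilibria, which is linear in $n$ (Theorem 3). Between the two thresholds there may be several equilibria, and the algorithm selects the one with the highest minimum SINR. Section VI gives a counterexample to the condition in [1] and evaluates the floors for typical group sizes.

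All thresholds are worst-case over precoders and crosstalk. As in [1], the results concern equilibria, and we make no claim of sum-rate optimality.

## II. System Model

A *variable* $i$ is a user–carrier pair with power $p_i\ge0$. The variables are partitioned into *blocks* $\mathcal I_g$ of size at most $n$, where $n\ge2$, such that no constraint involves two blocks. The feasible set is $\mathcal Q=\prod_g\mathcal Q_g$, with

$$\mathcal Q_g=\{\boldsymbol p^g\ge\boldsymbol 0:\ \boldsymbol B_g\boldsymbol p^g\le\hat{\boldsymbol p}_g\}.\tag{1}$$

Here $\hat{\boldsymbol p}_g>\boldsymbol 0$, and $\boldsymbol B_g$ is any nonnegative matrix without a zero column. Its rows are the per-line spectral mask and aggregate transmit power (ATP) constraints after precoding, as in [1, (6)].

An upstream user forms one block, and so does a downstream Vectoring group. If the group's ATP constraints are absent or implied by its masks, it splits into one block per carrier. Carriers that are switched off in advance are not counted as variables.

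The measured noise, divided by the direct gain and multiplied by the SNR gap, is

$$\boldsymbol m(\boldsymbol p)=\boldsymbol\sigma+\boldsymbol H\boldsymbol p,\qquad\boldsymbol\sigma>\boldsymbol 0,\quad\boldsymbol H\ge\boldsymbol 0.\tag{2}$$

Nothing else is assumed about $\boldsymbol H$, so inter-user crosstalk, ICI and self-interference are all covered. We write $\mathrm{SINR}_i=p_i/m_i(\boldsymbol p)$.

All variables of a block are assumed to have the same symbol rate and overhead. Up to a factor, the block's rate in nats is then $R_g(\boldsymbol p^g;\boldsymbol m)=\sum_{i\in\mathcal I_g}\ln(1+p_i/m_i)$. An *equilibrium* is a point $\boldsymbol p\in\mathcal Q$ that solves the VI

$$\sum_{i\in\mathcal I_g}\frac{q_i-p_i}{p_i+m_i(\boldsymbol p)}\le0,\qquad\forall\boldsymbol q\in\mathcal Q_g,\ \forall g.\tag{3}$$

This is the VI of [1], written for the real network. Equivalently, every block has zero *regret*

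$$\Delta_g(\boldsymbol p)=\max_{\boldsymbol q\in\mathcal Q_g}R_g(\boldsymbol q;\boldsymbol m(\boldsymbol p))-R_g(\boldsymbol p^g;\boldsymbol m(\boldsymbol p)).\tag{4}$$

A *$\gamma$-equilibrium* is an equilibrium with $\mathrm{SINR}_i\ge\gamma$ for all $i$. The threshold of interest is

$$\gamma_n=\max_{k\in\{1,\dots,n-1\}}\frac{n-k+\sqrt{(n-1)k(n-k)}}{n}.\tag{5}$$

## III. Clipped Waterfilling Algorithm

Fix a floor $\gamma\ge1$. Below the floor we replace the rate function by the lower bound of [12] that is tight at $\gamma$:

$$\Phi(x)=\begin{cases}\ln(1+x),&x\ge\gamma,\\[2pt]\ln(1+\gamma)+\frac{\gamma}{1+\gamma}\ln\frac x\gamma,&0<x<\gamma.\end{cases}$$

This function is increasing, strictly concave and continuously differentiable, and it tends to $-\infty$ at zero. The response

$$T_g(\boldsymbol m)=\operatorname*{argmax}_{\boldsymbol p\in\mathcal Q_g}\sum_{i\in\mathcal I_g}\Phi(p_i/m_i)\tag{6}$$

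is therefore unique and positive. With the clipped water level $\mu(p,m)=p+\min\{m,p/\gamma\}$, the response $\boldsymbol p=T_g(\boldsymbol m)$ is characterized by

$$\sum_{i\in\mathcal I_g}\frac{q_i-p_i}{\mu(p_i,m_i)}\le0,\qquad\forall\boldsymbol q\in\mathcal Q_g.\tag{7}$$

Thus a block waterfills but disregards any noise that would push a variable below the floor.

**Algorithm 1** Autonomous Clipped Waterfilling (run by each block $g$)

1. Start from any $\boldsymbol p^g\in\mathcal Q_g$.
2. Measure the noise $m_i$ for $i\in\mathcal I_g$.
3. Set $\boldsymbol p^g=T_g(\boldsymbol m)$ and return to Step 2.

Every iterate is feasible and no messages are exchanged. Blocks may update at different times and use outdated measurements. We assume only that there are times $0=t_0<t_1<\cdots$ such that, from $t_{\ell+1}$ on, every allocation in use was computed in Step 3 from measurements taken at or after $t_\ell$. Synchronous operation has $t_\ell=\ell$.

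## IV. Convergence Analysis

The analysis has three steps: a) we identify $\gamma_n$ as an extremal ratio of norms, b) we show that this ratio bounds the sensitivity of $T_g$, and c) we combine this with a bound on the sensitivity of the noise. Distances between positive vectors are measured by

$$d(\boldsymbol x,\boldsymbol x')=\max_i|\ln(x_i/x_i')|.$$

### A. An Extremal Ratio

For $\boldsymbol y\ne\boldsymbol 0$ let $\kappa(\boldsymbol y)=\|\boldsymbol y\|_1\|\boldsymbol y\|_\infty/\|\boldsymbol y\|_2^2$, so that $\kappa(\boldsymbol y)\ge1$. The bound $\kappa\le(1+\sqrt n)/2$ on $\mathbb R^n$ is classical, cf. the problems in [15, Sec. 2.2]. We need the version for vectors with zero sum.

**Proposition 1:** The maximum of $\kappa(\boldsymbol y)$ over nonzero $\boldsymbol y\in\mathbb R^n$ with $\sum_jy_j=0$ is $\gamma_n$. It is attained at a vector

$$(1,a,\dots,a,-b,\dots,-b),\qquad0\le a\le1,\quad0<b\le1,\tag{8}$$

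in which the entries $a$ may be absent. The sequence $\gamma_n$ is nondecreasing, $\gamma_2=1$, and $\sqrt n/2<\gamma_n\le(1+\sqrt n)/2$. The upper bound is attained when $n$ is a square.

*Proof:* Normalize so that $y_1=\|\boldsymbol y\|_\infty=1$. Let $\boldsymbol y$ have $k$ nonnegative entries with sum $S$, and $l=n-k$ negative entries. Then $1\le S\le\min\{k,l\}$.

Replace the negative entries by their average, and do the same for the nonnegative entries other than $y_1$. This preserves the sum, $\|\boldsymbol y\|_1$ and $\|\boldsymbol y\|_\infty$, and it does not increase $\|\boldsymbol y\|_2$. So we may assume the form (8).

For $k=1$ we get $\kappa=2(n-1)/n$, as in (5). For $k\ge2$,

$$\frac2\kappa=\frac1S\Big(1+\frac{(S-1)^2}{k-1}+\frac{S^2}l\Big)=\frac1{k-1}\Big(\frac kS+\frac{(n-1)S}l-2\Big).$$

This is minimized at the admissible value $S=\sqrt{kl/(n-1)}$. Since $k(n-1)-l=n(k-1)$, the resulting $\kappa$ is the expression in (5).

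With $z=(l-k)/n$, that expression equals $\frac12\big(1+z+\sqrt{(n-1)(1-z^2)}\big)$. By Cauchy–Schwarz it is at most $(1+\sqrt n)/2$. Equality holds at $k=(n-\sqrt n)/2$, which is an integer for square $n$. Padding with zeros shows that $\gamma_n$ is nondecreasing. Hence $\gamma_n\ge(1+\lfloor\sqrt n\rfloor)/2>\sqrt n/2$. ■

### B. Sensitivity of a Block's Response

**Proposition 2:** For every block of size at most $n$ and all $\boldsymbol m,\boldsymbol m'>\boldsymbol 0$,

$$d\big(T_g(\boldsymbol m),T_g(\boldsymbol m')\big)\le\frac{\gamma_n}\gamma\,d(\boldsymbol m,\boldsymbol m').$$

*Proof:* Let $\boldsymbol p,\boldsymbol p'$ be the two responses and $\mu_j,\mu_j'$ their clipped water levels. Put

$$D=d(\boldsymbol m,\boldsymbol m'),\qquad\eta=\frac{e^D-1}{1+\gamma},\qquad y_j=\frac{p_j'-p_j}{\mu_j},\qquad\theta_j=\frac{\mu_j}{\mu_j'}.$$

Testing (7) for each response with the other response gives

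$$\sum_jy_j\le0\le\sum_j\theta_jy_j.\tag{9}$$

Split the change in water level as

$$\mu_j'-\mu_j=\big[\mu(p_j',m_j)-\mu(p_j,m_j)\big]+\big[\mu(p_j',m_j')-\mu(p_j',m_j)\big].$$

The first bracket has the sign of $y_j$ and modulus at least $|p_j'-p_j|$. The second has modulus at most $(e^D-1)\min\{m_j',p_j'/\gamma\}\le\eta\mu_j'$. Dividing by $\mu_j'$ yields

$$\operatorname{sgn}(y_j)(1-\theta_j)\ge\theta_j|y_j|-\eta.\tag{10}$$

Multiply by $|y_j|$ and sum. By (9) the left side is then nonpositive, so

$$\sum_j\theta_jy_j^2\le\eta\|\boldsymbol y\|_1.\tag{11}$$

Now fix $\boldsymbol m$ and let $\boldsymbol m'\to\boldsymbol m$. Since $\mu_j'\le2p_j'$ and $\mathcal Q_g$ is bounded, the $\theta_j$ stay bounded away from zero. Hence (11) gives $\boldsymbol y\to\boldsymbol 0$, and therefore $\theta_j\to1$.

By (9), $|\sum_jy_j|\le\sum_j|1-\theta_j||y_j|=o(\|\boldsymbol y\|_2)$. Proposition 1 and the continuity of $\kappa$ on the unit sphere give $\kappa(\boldsymbol y)\le\gamma_n+o(1)$ whenever $\boldsymbol y\ne\boldsymbol 0$. With (11),

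$$\|\boldsymbol y\|_\infty=\kappa(\boldsymbol y)\frac{\|\boldsymbol y\|_2^2}{\|\boldsymbol y\|_1}\le\big(\gamma_n+o(1)\big)\frac D{1+\gamma}.$$

Also $|p_j'/p_j-1|=|y_j|\mu_j/p_j\le|y_j|(1+\gamma)/\gamma$. It follows that $d(\boldsymbol p,\boldsymbol p')\le(\gamma_n/\gamma+o(1))D$.

In logarithmic coordinates, $T_g$ thus has pointwise Lipschitz constant at most $\gamma_n/\gamma$ at every point. The mean value inequality along the segment from $\ln\boldsymbol m$ to $\ln\boldsymbol m'$ gives the global bound. ■

### C. Convergence for Arbitrary Crosstalk

Let $\bar p_i=\max_{\boldsymbol p\in\mathcal Q}p_i$ and $\vartheta=\max_i(\boldsymbol H\bar{\boldsymbol p})_i/m_i(\bar{\boldsymbol p})$. Since $\boldsymbol\sigma>\boldsymbol 0$, we have $\vartheta<1$. For $\boldsymbol 0<\boldsymbol p\le\bar{\boldsymbol p}$, the derivatives $\partial\ln m_i/\partial\ln p_j$ are nonnegative, and their sum over $j$ is $(\boldsymbol H\boldsymbol p)_i/m_i(\boldsymbol p)\le\vartheta$. This gives a quantitative form of the scalability property in [9], [11].

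**Observation 1:** If $\boldsymbol 0<\boldsymbol p,\boldsymbol p'\le\bar{\boldsymbol p}$, then $d(\boldsymbol m(\boldsymbol p),\boldsymbol m(\boldsymbol p'))\le\vartheta\,d(\boldsymbol p,\boldsymbol p')$.

**Theorem 1:** Consider any network (1), (2) with blocks of size at most $n$. Let $\gamma\ge\gamma_n$ and put $\rho=\vartheta\gamma_n/\gamma<1$.

a) Algorithm 1 converges to an allocation $\boldsymbol p^\star$ that depends neither on the start nor on the schedule. For $\ell\ge1$ and $t\ge t_\ell$,
$$d(\boldsymbol p(t),\boldsymbol p^\star)\le\rho^{\ell-1}\ln(2n).$$

b) A $\gamma$-equilibrium exists if and only if all SINRs at $\boldsymbol p^\star$ are at least $\gamma$. In that case $\boldsymbol p^\star$ is the only $\gamma$-equilibrium.

c) In every case, with the SINRs evaluated at $\boldsymbol p^\star$,
$$\Delta_g(\boldsymbol p^\star)\le\sum_{i\in\mathcal I_g}\max\Big\{0,\ \frac1{1+\mathrm{SINR}_i}-\frac1{1+\gamma}\Big\}.$$

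*Proof:* a) Test (7) with the feasible vector whose only nonzero entry is $\bar p_i$. This gives $\bar p_i/\mu_i\le\sum_jp_j/\mu_j\le n$. Since $\mu_i\le2p_i$, every response satisfies $\bar p_i/(2n)\le p_i\le\bar p_i$.

These bounds define a compact box of $d$-diameter $\ln(2n)$. By Proposition 2 and Observation 1, the map $\boldsymbol p\mapsto(T_g(\boldsymbol m(\boldsymbol p)))_g$ is a $\rho$-contraction of this box. Let $\boldsymbol p^\star$ be its unique fixed point.

From $t_1$ on, the iterates lie in the box. Suppose they are within distance $E$ of $\boldsymbol p^\star$ from $t_\ell$ on. Then all later measurements are within $\vartheta E$ of $\boldsymbol m(\boldsymbol p^\star)$, so the iterates are within $\rho E$ of $\boldsymbol p^\star$ from $t_{\ell+1}$ on.

b) At an allocation whose SINRs are all at least $\gamma$, conditions (3) and (7) coincide. Such an allocation is thus an equilibrium exactly when it is the fixed point.

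c) Write $\boldsymbol p=\boldsymbol p^\star$ and $w_i=1/\mu_i-1/(p_i+m_i)\ge0$. By concavity and (7), the gain from any $\boldsymbol q\in\mathcal Q_g$ is at most

$$\sum_i\frac{q_i-p_i}{p_i+m_i}\le\sum_i(p_i-q_i)w_i\le\sum_ip_iw_i.$$

The last sum is the stated bound. ■

**Remark 1:** For $\gamma>\gamma_n$, the number of rounds needed for a given accuracy is bounded independently of the crosstalk and of the number of blocks. An error of at most $E$ per update, in the metric $d$, adds at most $E/(1-\gamma_n/\gamma)$ to the bound in a). Each update maximizes a strongly concave function over a polytope. For fixed $n$ and rational $\gamma>\gamma_n$, the point $\boldsymbol p^\star$ can therefore be approximated in time polynomial in the input size and the number of accurate digits.

**Remark 2:** The growth of the floor with $n$ is caused by precoding. For a user with only its own masks and one ATP constraint, Proposition 2 holds with $2$ in place of $\gamma_n$, for any number of carriers.

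Indeed, both responses have the same total power, so a nonzero $\boldsymbol y$ has entries of both signs. Let $y_i>0>y_j$. Power can be moved from $j$ to $i$ at $\boldsymbol p$, and from $i$ to $j$ at $\boldsymbol p'$. Optimality gives $\mu_i\ge\mu_j$ and $\mu_i'\le\mu_j'$, so $\theta_i\ge\theta_j$. Adding (10) for $i$ and $j$ yields $\theta_i|y_i|+\theta_j|y_j|\le2\eta$, and the proof ends as before. Theorem 1 remains valid when each block uses its own floor, so such users may take $\gamma=2$.

## V. Sharpness of the Thresholds

We first construct blocks whose optimal allocations lie on a line segment. These are then used to show that $\gamma_n$ is optimal and to locate the threshold for uniqueness among all equilibria.

### A. Segment Blocks

Split a block into classes $O$, $A$ and $Z$, where $A$ may be empty. Write $p_O,p_A,p_Z$ for the average powers in the classes. Let $\boldsymbol u$ equal $1$ on $O$, $a\ge0$ on $A$, and $-b<0$ on $Z$, with $\sum_ju_j=0$. Take $\xi_-\le0<\xi_+$ such that the segment

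$$\mathcal S=\{\boldsymbol 1+\xi\boldsymbol u:\ \xi_-\le\xi\le\xi_+\}$$

is nonnegative. Let $\mathcal P$ consist of all $\boldsymbol p\ge\boldsymbol 0$ whose class averages are at most those of some point of $\mathcal S$. Eliminating $\xi$ describes $\mathcal P$ by

$$p_O\le1+\xi_+,\qquad p_A\le1+a\xi_+,\qquad p_Z\le1-b\xi_-,\tag{12a}$$

$$bp_O+p_Z\le1+b,\qquad bp_A+ap_Z\le a+b.\tag{12b}$$

The inequalities containing $p_A$ are omitted if $A$ is empty. A *segment block* is any block with $\mathcal S\subseteq\mathcal Q_g\subseteq\mathcal P$.

Such blocks arise in the model of [1] in two ways:

- On a single carrier, (12) can be the mask constraints of five lines, with all other constraints redundant. If the block has fewer than five users, the precoder uses spare lines.
- A single user can be precoded onto two lines, with the carriers as variables. The two ATP constraints give (12b), and the masks bound each $p_j$ by its maximum over $\mathcal S$.

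Suppose the noise is constant on each class. Then averaging the powers within classes does not decrease the rate, and neither does raising them to a point of $\mathcal S$. Strict concavity gives the following.

**Observation 2:** If $\boldsymbol m\ge\boldsymbol 0$ is constant on each class, the maximizer of $\sum_j\ln(p_j+m_j)$ over $\mathcal P$ lies on $\mathcal S$. It is therefore also the maximizer over $\mathcal Q_g$.

### B. Intractability Below $\gamma_n$

Let $\lambda>1$ and $0<\gamma\le\gamma_n/\lambda$. Choose the following rational constants, depending only on $\lambda$:

- $G\in(1,2]$ with $G^3\le\lambda$, and $\beta\in(1/G,1)$;
- an integer $L$ with $(\beta G)^L\ge32$;
- $\varepsilon\in(0,2^{-L-8}]$ with $(1+\varepsilon)/(1-\varepsilon)\le G$, and $\delta=2^{-14}\varepsilon^4$.

Let $n_0\ge2$ be the least integer with $\gamma_{n_0}\ge G^3\gamma$. Then $n_0\le n$, and Proposition 1 gives $n_0\le256(1+\gamma)^2$. Approximating the maximizer in that proposition, choose a rational zero-sum vector $\boldsymbol y\in\mathbb R^{n_0}$ of the form (8) with $\kappa(\boldsymbol y)\ge G^2\gamma$.

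Let $\boldsymbol u$ consist of $r=\lfloor n/n_0\rfloor$ copies of $\boldsymbol y$, and put $h=G/\kappa(\boldsymbol y)$. Then

$$h\le\min\Big\{2,\frac1{G\gamma}\Big\},\qquad h\|\boldsymbol u\|_1=G\|\boldsymbol u\|_2^2,\qquad r\ge\frac n{512(1+\gamma)^2}.\tag{13}$$

An *amplifier* is a segment block with this $\boldsymbol u$, with $|O|=r$, and with $\xi_\pm=\pm\varepsilon$. Its *output* is $x=(p_O-1)/\varepsilon$, which is at most $1$ by (12a). It has *inputs* $s^+,s^-$ if its noise is $h(1+\varepsilon s^+)$ on $Z$ and $h(1+\varepsilon s^-)$ on $O\cup A$. We write $\operatorname{sat}$ for the projection onto $[-1,1]$.

**Proposition 3:** Suppose an amplifier has positive noise, inputs $s^\pm\le1$, and regret at most $\delta n/(1+\gamma)^2$. Then $|x|\le1+\varepsilon$. If also $s^\pm\ge-2$, then

$$\big|x-\operatorname{sat}\big(G(s^+-s^-)/2\big)\big|\le21\varepsilon.$$

*Proof:* By Observation 2, the rate is maximized over $\mathcal P$ at a point $\boldsymbol 1+\varepsilon x^*\boldsymbol u$ with $|x^*|\le1$. Average the given allocation within classes. This keeps it in $\mathcal P$, preserves $x$, and does not lower the rate.

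Between the averaged allocation and the maximizer we have $p_j+m_j\le(1+\varepsilon)(1+h)\le4$. By strong concavity, the regret is at least $r\varepsilon^2(x-x^*)^2/32$. By (13), it is at most $r\varepsilon^4/32$. Hence $|x-x^*|\le\varepsilon$, which proves the first claim.

It remains to locate $x^*$. For $z\in[-1,1]$ put $w_j=zu_j+hs_j$, where $s_j$ is the input that applies to variable $j$. Since $\sum_ju_j=0$, the derivative of the rate at $\boldsymbol 1+\varepsilon z\boldsymbol u$ in direction $\boldsymbol u$ is

$$\sum_j\frac{u_j}{1+h+\varepsilon w_j}=-\frac\varepsilon{(1+h)^2}\sum_j\theta_ju_jw_j,\qquad\theta_j=\frac{1+h}{1+h+\varepsilon w_j}.$$

From $|w_j|\le2(1+h)$ we get $|\theta_j-1|\le4\varepsilon$. With $z_0=G(s^+-s^-)/2$, (13) gives

$$\sum_ju_jw_j=(z-z_0)\|\boldsymbol u\|_2^2,\qquad\sum_j|u_jw_j|\le(1+2G)\|\boldsymbol u\|_2^2\le5\|\boldsymbol u\|_2^2.$$

The derivative is thus positive for $z<z_0-20\varepsilon$ and negative for $z>z_0+20\varepsilon$. Therefore $|x^*-\operatorname{sat}z_0|\le20\varepsilon$. ■

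We use the following result on threshold games [13], [14, Thm. 4.23]. Given a directed graph with in-degrees at most two, it is PPAD-hard to find values $z_w\in[0,1]$ for its vertices such that, for every $w$,

$$\sum_{w'\to w}z_{w'}>\tfrac58\ \Rightarrow\ z_w\le\tfrac18,\qquad\sum_{w'\to w}z_{w'}<\tfrac38\ \Rightarrow\ z_w\ge\tfrac78.\tag{14}$$

**Theorem 2:** For every $\lambda>1$ there is a $\delta>0$ with the following property. Fix $n\ge2$ and $0<\gamma\le\gamma_n/\lambda$. Consider the networks with blocks of size at most $n$ in which all row sums of $\boldsymbol H$ are below $1/\gamma$ and every equilibrium is a $\gamma$-equilibrium. Within this class:

a) The number of equilibria can be exponential in the number of blocks.

b) Even when all coefficients are given, it is PPAD-hard to find $\boldsymbol p\in\mathcal Q$ with
$$\Delta_g(\boldsymbol p)\le\frac{\delta n}{(1+\gamma)^2}\qquad\text{for all }g.\tag{15}$$

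c) No deterministic algorithm in which each block sees only its own constraints and noise measurements can guarantee (15) after a number of synchronous rounds that is sublinear in the number of blocks.

*Proof:* A *stage* is a pair of amplifiers with outputs $x,x'$. Its *value* is $v=(x-x')/2$. We first show how to drive a stage by an affine function

$$f=\alpha_0+\sum_{k\ge1}\alpha_kv_k,\qquad\sum_{k\ge0}|\alpha_k|<1,$$

of the values of other stages. Let $(x_k^+,x_k^-)$ be $(x_k,x_k')$ if $\alpha_k\ge0$, and $(x_k',x_k)$ otherwise. Give the first amplifier the inputs

$$s^\pm=\pm\alpha_0+\sum_{k\ge1}|\alpha_k|x_k^\pm,$$

so that $(s^+-s^-)/2=f$. Give the second amplifier the same two inputs, interchanged.

This wiring has the form (2), because

$$h(1+\varepsilon s^\pm)=h\Big(1\pm\varepsilon\alpha_0-\sum_{k\ge1}|\alpha_k|\Big)+h\sum_{k\ge1}|\alpha_k|(1+\varepsilon x_k^\pm).$$

The first term is a positive background noise, and each $1+\varepsilon x_k^\pm$ is an average of powers. The row sums are below $h<1/\gamma$.

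In any network wired in this way, the noise is constant on classes and at most $h(1+\varepsilon)$. By Observation 2, every equilibrium lies on the segments. There all SINRs are at least $(1-\varepsilon)/(h(1+\varepsilon))\ge\gamma$. So these networks belong to the stated class.

Suppose (15) holds. The first part of Proposition 3 bounds all outputs by $1+\varepsilon$ in modulus, so all inputs lie in $[-2,1]$. By the second part, a stage driven by $f$ has a value within $21\varepsilon$ of $\operatorname{sat}(Gf)$.

A *comparator* is a stage driven by $f$, followed by $L$ stages, each driven by $\beta$ times the value of its predecessor. Without errors its final value would be $\operatorname{sat}((\beta G)^LGf)$. Each stage at most doubles the incoming error, so the total error is at most $21\varepsilon2^{L+1}<1/4$. The final value $v$ therefore satisfies

$$f\ge\tfrac1{32}\ \Rightarrow\ v\ge\tfrac34,\qquad f\le-\tfrac1{32}\ \Rightarrow\ v\le-\tfrac34.\tag{16}$$

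a) Drive a comparator by half of its own final value. Propagating exact rate maximizers once around this loop defines a continuous map on the final outputs $(x,x')\in[-1,1]^2$. By (16), it maps each of the compact convex sets $\{v\ge3/4\}$ and $\{v\le-3/4\}$ into itself. Brouwer's theorem gives an equilibrium in each. Hence $K$ disjoint loops have at least $2^K$ equilibria.

b) Given a threshold game, use one comparator per vertex $w$, with final value $v_w$. Drive it by

$$f_w=\tfrac14-\tfrac14\sum_{w'\to w}(1+v_{w'}).$$

The moduli of the coefficients sum to at most $3/4$. The network has linear size, and its data come from a fixed finite set of rationals.

From an allocation satisfying (15), define $z_w=(1+\operatorname{sat}v_w)/2$. Then $f_w$ is within $\varepsilon/2<1/32$ of $\frac12\big(\frac12-\sum_{w'\to w}z_{w'}\big)$. Thus (16) implies (14).

c) Form a chain of comparators, each driven by half of the final value of its predecessor. Drive the first by the constant $+1/2$ in one network and by $-1/2$ in another. By (16), condition (15) forces opposite signs for the last value in the two networks.

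The networks differ only in the background noise of the first stage, and each later stage hears only its predecessor. By induction, stage $j$ acts identically in both networks during the first $j-1$ rounds. Until the number of rounds reaches the number of stages, (15) therefore fails in at least one of them. ■

Every $\gamma<\gamma_n$ is covered by some $\lambda>1$. Theorems 1 and 2 thus show that all networks with block size at most $n$ have at most one $\gamma$-equilibrium if and only if $\gamma\ge\gamma_n$.

**Remark 3:** For fixed $\lambda$ and $\gamma\ge1$, the tolerance in (15) has the best possible order for the networks constructed above. Consider the proportionally fair allocation [16], which maximizes $\sum_i\ln p_i$ and ignores the noise. It satisfies $\sum_i(q_i/p_i-1)\le0$ for all $\boldsymbol q\in\mathcal Q_g$. Maximizing over $q_i>-m_i$ gives

$$\ln\frac{q_i+m_i}{p_i+m_i}-\Big(\frac{q_i}{p_i}-1\Big)\le\frac{m_i}{p_i}-\ln\Big(1+\frac{m_i}{p_i}\Big)\le\frac{m_i^2}{2p_i^2}.$$

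If its SINRs are at least $\gamma$, its regret is therefore at most $n/(2\gamma^2)$ per block. This applies to our networks, where the fair allocation is $\boldsymbol p=\boldsymbol 1$. Improving on this noise-blind guarantee by more than a constant factor is thus PPAD-hard.

### C. Uniqueness Among All Equilibria

Theorem 1 leaves room for further equilibria that violate the floor. Ordinary waterfilling and projected gradient iterations remain at any equilibrium at which they start, so it matters when these can be excluded. Define

$$c_0=\max_{s>0}\frac{s^2(1-s)}{1+s}=\frac{5\sqrt5-11}2\approx0.0902.\tag{17}$$

The maximum is attained at $s=(\sqrt5-1)/2$.

**Theorem 3:** Fix $c>0$, and let $n$ be sufficiently large in terms of $c$.

a) If $c<c_0$, some network consisting of one block of size $n$ has a $cn$-equilibrium and a second equilibrium.

b) If $c>c_0$, a network with blocks of size at most $n$ that has a $cn$-equilibrium has no other equilibrium.

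*Proof:* Put $\gamma=cn$.

a) Take a segment block with $|O|=1$, $|A|=k$ and $|Z|=l$. For $s>0$ and $t=l-ks>0$, let $a=s/t$, $b=1/t$ and $[\xi_-,\xi_+]=[0,t]$. Let the noise be $\sigma+hp_Z$ on $O\cup A$ and $\sigma+hp_O$ on $Z$, where $\sigma,h>0$ and $\sigma+h=1/\gamma$.

At $\boldsymbol p=\boldsymbol 1$ all noise levels equal $1/\gamma$. With this noise held fixed, the derivative of the rate along $\mathcal S$ vanishes. By Observation 2, this point is a $\gamma$-equilibrium.

The other endpoint has class powers $(1+t,\,1+s,\,0)$. It is an equilibrium if the corresponding derivative there is nonnegative, that is, if

$$\frac t{1+t+\sigma}+\frac{ks}{1+s+\sigma}\ge\frac l{\sigma+h(1+t)}.\tag{18}$$

Choose $s=(\sqrt5-1)/2$, $l=\lceil sn\rceil$ and $k=n-1-l$, so that $t/n\to s^2$. Choose $h=\omega/\gamma$ with $c/c_0<\omega<1$. After division by $n$, the left side of (18) tends to $c_0/s$ and the right side tends to $c/(\omega s)$. So (18) holds for large $n$.

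b) Let $\boldsymbol p^*$ be a $\gamma$-equilibrium and $\boldsymbol p\ne\boldsymbol p^*$ another equilibrium, with noise vectors $\boldsymbol m^*$ and $\boldsymbol m$. Rescale each variable and its noise so that $\boldsymbol p^*=\boldsymbol 1$. Let $t=\max_j|p_j-1|$ be attained at $i$, and put $\tau=(1+t)/\gamma$. By (2),

$$m_j^*\le1/\gamma,\qquad|m_j-m_j^*|\le t/\gamma,\qquad m_j\le\tau.$$

All sums below run over the block of $i$. Testing (3) at each equilibrium with the other gives

$$\sum_j\frac{p_j-1}{1+m_j^*}\le0\le\sum_j\frac{p_j-1}{p_j+m_j}.\tag{19}$$

The left inequality implies $\sum_j(p_j-1)\le n/\gamma=1/c$. Hence $t\le n+1/c$, and $\tau$ is bounded as $n\to\infty$.

We next show that $\tau$ is bounded away from zero. Subtracting the two sums in (19) gives

$$\sum_j\frac{(p_j-1)(p_j-1+m_j-m_j^*)}{(1+m_j^*)(p_j+m_j)}\le0.$$

Suppose $t/\gamma\le1/2$, and let $n$ be so large that $\gamma\ge2$. A negative term requires $|p_j-1|<t/\gamma$, and it is then at least $-t^2/(2\gamma^2)$. The term $i$ is at least $2t^2/(9(1+t))$. Hence $1+t\ge4\gamma^2/(9n)$. In all cases, then, $\tau\ge\min\{1/2,\,4c/9\}$. For large $n$ this forces $t>1$, so $p_i=1+t=c\tau n$.

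Now put $s=\sqrt{c_0\tau}$. Combining $\sum_j(p_j-1)\le1/c$ with the right inequality in (19) gives

$$\sum_j(p_j-1)\Big(1-\frac{(1+s)^2}{p_j+m_j}\Big)\le\frac1c.\tag{20}$$

We claim that every term is at least $-s^2$. If $p_j\ge1$, the term is at least

$$p_j+\frac{(1+s)^2}{p_j}-1-(1+s)^2\ge-s^2.$$

If $p_j=1-y$ with $0<y\le1$, then by $m_j\le\tau$ it suffices to prove

$$\Big(1-\frac{s^2}y\Big)(1+\tau-y)=1+\tau+s^2-y-\frac{s^2(1+\tau)}y\le(1+s)^2.\tag{21}$$

There are two cases.

- If $s^2(1+\tau)\ge1$, the left side increases on $(0,1]$. At $y=1$ it equals $(1-s^2)s^2/c_0$, which is at most $(1+s)^2$ by (17).
- Otherwise $s^2(1+s^2/c_0)<1$, which forces $s<0.55$. Since $1/c_0<11.1$, we get $\tau=s^2/c_0\le4s+4s^2$. By the arithmetic–geometric mean inequality, the left side of (21) is at most $(\sqrt{1+\tau}-s)^2\le(1+s)^2$.

This proves the claim. The term $i$ in (20) is at least $t-(1+s)^2$, and therefore

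$$(c-c_0)\tau n\le1+(1+s)^2+1/c.$$

The right side is bounded while the left side tends to infinity, a contradiction. ■

## VI. Examples

### A. Small Crosstalk Sums Do Not Imply Uniqueness

In the construction for Theorem 3a), take any $\gamma\ge1$ and set

$$s=1,\qquad\sigma=h=\frac1{2\gamma},\qquad k=\lceil8\gamma\rceil,\qquad l=n-1-k\ge2k.$$

Condition (18) holds because

$$\frac{2\gamma l}{l-k+2}\le\frac{4\gamma k}{k+2}\le\frac k{2+\sigma}.$$

Realize the block as one Vectoring group with $n$ users on one carrier. There is no ICI and no self-interference, and every row of $\boldsymbol H$ sums to $1/(2\gamma)$. One equilibrium gives all users the SINR $\gamma$. Another switches off all but $k+1$ users.

Condition (18) of [1] asks for row sums below one. Here they can be made arbitrarily small, and yet the projected gradient algorithm of [1] stops at either equilibrium. Proposition 4 and Theorem 1 of [1] therefore do not hold as stated. The proof there locates the eigenvalues of a nonsymmetric Jacobian, whereas monotonicity depends on its symmetric part.

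The choice of equilibrium can matter greatly. For $\gamma=\gamma_n$ and large $n$, the first equilibrium has sum-rate $n\ln(1+\gamma)$. The second has at most $\ln(1+2\gamma n)+k\ln(1+4\gamma)$, which is a fraction $O(n^{-1/2})$ of the first. By Theorem 1, clipped waterfilling reaches the first from every start.

### B. Floors for Typical Group Sizes

The table evaluates Proposition 1 and Remark 2. The last column is the bit-load $\log_2(1+\gamma)$, rounded up. If an equilibrium carries at least this load on every variable, Algorithm 1 finds it for any crosstalk.

| Block | $n$ | Sufficient $\gamma$ | Bits |
|---|---|---|---|
| Upstream user, masks and ATP | any | 2 | 1.59 |
| 24 precoded lines, masks only | 24 | 2.95 | 1.99 |
| 192 precoded lines, masks only | 192 | 7.43 | 3.08 |
| 24 precoded lines, 2048 carriers, masks and ATP | 49152 | 111.4 | 6.82 |

The two-line realization in Section V-A shows that, in the worst case, the dependence on the number of carriers cannot be removed when ATP constraints are precoded. A particular precoder may permit a lower floor.

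## VII. Conclusions

Autonomous spectrum balancing under precoded power constraints can be made to converge with no condition on the crosstalk coefficients. With blocks of at most $n$ equally weighted variables, clipped waterfilling finds an exact equilibrium whenever one meets an SINR floor of $\gamma_n\approx\sqrt n/2$ on all variables. The required bit-load thus grows by about half a bit each time the block size doubles. For any lower floor, equilibria meeting it need not be unique, and approximating one is PPAD-hard in the worst case. Excluding all other equilibria takes a floor of about $0.09n$ for large $n$, so the high-SINR equilibrium can be found over a wide range in which other equilibria may coexist with it.
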